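# A short proof of the social welfare guarantee for learning from preference feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

SDO-PBO is an algorithm of Bergerault that steers independent learners towards high social welfare when the welfare is DR-submodular and is observed only through noisy comparisons. We give a short, self-contained proof of its guarantee. The original analysis imports two confidence estimates, both based on covering numbers of a function space. We derive both from one Taylor expansion and a bound on the norm of one random vector. The resulting theorem has explicit constants, applies to the original algorithm, and also allows smaller confidence sets defined without covering numbers.

## 1 Introduction

When many agents act at once, the number of joint actions makes central optimization impractical. An authority can instead assign a utility to each agent and let the agents learn separately. For welfare functions with diminishing returns, a good choice is to pay each agent its marginal contribution. No-regret play then attains a constant fraction of the optimum [1, 2, 3]. This remains true when the welfare has to be learned from noisy evaluations [4].

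Bergerault [5] considers an authority that can only compare two outcomes. The algorithm of that report, SDO-PBO, pays optimistic marginal contributions, computed from the likelihood-ratio confidence sets of Xu et al. [6]. Its main result [5, Theorem 6.2] says that the cumulative welfare is at least a fraction $\alpha$ of the optimum, up to an estimation error and the regrets of the players.

Most of the work behind this result is done in [6]. A first estimate shows that the confidence sets contain the true welfare function. A second shows that their elements fit the past comparisons. Both involve covering an infinite-dimensional ball and paying for the discretization.

No covering is needed. The noise enters the log-likelihood linearly, so its effect on all candidate functions is described by a single vector.

**Contributions** We prove the guarantee of [5] from this observation. Beyond elementary analysis, probability and linear algebra, the proof uses only Hoeffding's lemma for one Bernoulli variable. It also gives a sublinear estimation error for every continuous kernel, after a change of parameters.

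We make explicit two conditions that [5] leaves unstated. The welfare must be nondecreasing, as in [3, 4]. The total regret must be read as nonnegative if it is to appear with coefficient 1. Appendix A.2 shows that the printed inequality is false if either condition is dropped. Appendix A.1 compares the proofs and credits the ingredients.

## 2 Background

### 2.1 Reproducing kernel Hilbert spaces

A positive semidefinite kernel $k$ determines a Hilbert space of functions $\mathcal H_k$. The features $\phi(a)=k(a,\cdot)$ satisfy $f(a)=\langle f,\phi(a)\rangle$ for all $f\in\mathcal H_k$. In particular, $\|\phi(a)\|^2=k(a,a)$.

### 2.2 Hoeffding's lemma

If $y$ is a Bernoulli variable, then by [7],

$$\mathbb E\,e^{\theta(y-\mathbb Ey)}\le e^{\theta^2/8}\qquad\text{for all }\theta\in\mathbb R. \tag{1}$$

### 2.3 DR-submodularity

Vectors are ordered coordinatewise. A function $S$ on a box $[0,q]$ is *DR-submodular* if

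$$S(x+v)-S(x)\ge S(x'+v)-S(x')\qquad\text{whenever }0\le x\le x'\le x'+v\le q. \tag{2}$$

The usual definition asks this only for steps $v$ along one coordinate. Adding the coordinates one at a time gives (2).

If $S$ has one-sided partial derivatives at $0$ and $q$, then for $0\le x\le x+v\le q$,

$$\langle\nabla S(q),v\rangle\le S(x+v)-S(x)\le\langle\nabla S(0),v\rangle. \tag{3}$$

Again it suffices to treat a step along one coordinate. Cut it into $n$ equal pieces. By (2), each piece gains between $S(q)-S(q-v/n)$ and $S(v/n)-S(0)$. Sum the pieces and let $n\to\infty$.

## 3 Problem Setting

### 3.1 Overview

There are $N$ players, with joint action set $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^N$ and unknown welfare function $S$.

**Assumption 1.** Each $\mathcal A^i\subseteq[0,a_{\max}]^d$ is compact and contains $0$.

**Assumption 2.** The kernel $k$ is continuous, with $k(a,a)\le1$ on $\mathcal A$. For a known $B>0$, the function $S$ lies in $\mathcal B=\{f\in\mathcal H_k:\|f\|\le B\}$.

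**Assumption 3.** Let $q=2a_{\max}\mathbf 1$. On $[0,q]$, the function $S$ is nondecreasing and DR-submodular, with $S(0)=0$. It has one-sided partial derivatives at $0$ and $q$.

A *duel* is a pair $\omega=(a,a')\in\mathcal A^2$, and we write $f[\omega]=f(a)-f(a')$. In round $t$, a duel $\omega_t=(a_t,a_t')$ is chosen and an answer $y_t\in\{0,1\}$ is observed. Let $\mathcal F_t$ record everything that precedes this answer, including $\omega_t$. Answers follow the Bradley–Terry model:

$$\mathbb P(y_t=1\mid\mathcal F_t)=\Phi'(S[\omega_t]),\qquad\Phi(z)=\log(1+e^z).$$

### 3.2 Notations

- $a_*$ maximizes $S$ on $\mathcal A$, and $\mathrm{OPT}=S(a_*)$.
- $(x,a^{-i})$ is the profile $a$ with the action of player $i$ replaced by $x$. The marginal contribution of player $i$ is $m^i(a)=S(a)-S(0,a^{-i})$.
- $d_{\min}=\min_j\partial_jS(q)/\partial_jS(0)$, with $0/0=1$, and $\alpha=(2-d_{\min})^{-1}$. Under Assumption 3, $d_{\min}\in[0,1]$ and $\nabla S(q)\ge d_{\min}\nabla S(0)$.
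- $\kappa=(e^B+e^{-B})^{-2}$ is the minimum of $\Phi''$ on $[-2B,2B]$. This interval contains $f[\omega]$ for every $f\in\mathcal B$.
- $\psi(a,a')=(\phi(a),\phi(a'))\in\mathcal H_k\oplus\mathcal H_k$ is the feature map of the additive kernel on duels used in [5, 6].
- $K_t$ is the Gram matrix of $\psi(\omega_1),\dots,\psi(\omega_t)$, and $v_t(\omega)=(\langle\psi(\omega_s),\psi(\omega)\rangle)_{s<t}$.

For $\lambda>0$, the uncertainty of a duel and the maximum information gain ($\sigma_t^{SS'}$ and $\gamma_T^{SS'}$ in [5]) are

$$\sigma_t(\omega)^2=\|\psi(\omega)\|^2-v_t(\omega)^\top(K_{t-1}+\lambda I)^{-1}v_t(\omega),\qquad
\gamma_T=\max_{\omega_1,\dots,\omega_T}\tfrac12\log\det(I+K_T/\lambda).$$

## 4 Simplified setting

We first set the game aside. In this section the duels may be chosen by any rule based on the past, and Assumption 3 is not used.

The log-likelihood of $f$ after $t$ answers is

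$$\ell_t(f)=\sum_{s\le t}\big(y_sf[\omega_s]-\Phi(f[\omega_s])\big).$$

Fix $\delta\in(0,1)$ and any nondecreasing sequence of thresholds with

$$b_t\ \ge\ b_t^\circ:=B\sqrt{8t\log(4t^2/\delta)}. \tag{4}$$

The confidence sets are $\mathcal B^1=\mathcal B$ and

$$\mathcal B^{t+1}=\Big\{f\in\mathcal B:\ \ell_t(f)\ge\sup_{\mathcal B}\ell_t-b_t\Big\}.$$

**Theorem 4.1 (Confidence sets).** *With probability at least $1-\delta$, for all $t\ge1$,*

$$S\in\mathcal B^{t+1}\qquad\text{and}\qquad\sum_{s\le t}(f-S)[\omega_s]^2\le\frac{4b_t}{\kappa}\quad\text{for all }f\in\mathcal B^{t+1}.$$

*Proof.* Put

$$\eta_s=y_s-\Phi'(S[\omega_s]),\qquad x_s=\phi(a_s)-\phi(a_s'),\qquad M_t=\sum_{s\le t}\eta_sx_s.$$

Expand $\Phi$ to second order around each $S[\omega_s]$. For every $f\in\mathcal B$ this gives

$$\ell_t(f)-\ell_t(S)+\frac\kappa2\sum_{s\le t}(f-S)[\omega_s]^2\ \le\ \langle M_t,f-S\rangle\ \le\ 2B\|M_t\|. \tag{5}$$

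Suppose that $2B\|M_t\|\le b_t$. Dropping the squares in (5) shows that $S\in\mathcal B^{t+1}$. If $f\in\mathcal B^{t+1}$, then $\ell_t(f)-\ell_t(S)\ge-b_t$, so (5) bounds the sum of squares by $4b_t/\kappa$.

It remains to bound $\|M_t\|$. Condition on $\mathcal F_t$, and let $\mu=\|M_{t-1}\|$ and $\xi=\|x_t\|\le2$. Choose $p\in[0,1]$ with $\langle M_{t-1},x_t\rangle=(2p-1)\mu\xi$. Then

$$\|M_t\|^2=p(\mu+\eta_t\xi)^2+(1-p)(\mu-\eta_t\xi)^2.$$

For $\theta>0$, the function $z\mapsto\cosh(\theta\sqrt z)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Convexity, followed by (1) for each exponential, gives

$$\begin{aligned}
\mathbb E\big[\cosh(\theta\|M_t\|)\mid\mathcal F_t\big]
&\le\mathbb E\big[p\cosh(\theta\mu+\theta\xi\eta_t)+(1-p)\cosh(\theta\mu-\theta\xi\eta_t)\mid\mathcal F_t\big]\\
&\le e^{\theta^2/2}\cosh(\theta\mu).
\end{aligned}$$

By induction, $\mathbb E\cosh(\theta\|M_t\|)\le e^{t\theta^2/2}$. Markov's inequality with $\theta=r/t$ yields $\mathbb P(\|M_t\|\ge r)\le2e^{-r^2/(2t)}$. At $r=b_t^\circ/(2B)$ this bound equals $\delta/(2t^2)$, and its sum over $t$ is less than $\delta$. □

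Two standard deterministic facts carry this bound from past duels to new ones.

**Lemma 4.2 (Kernel estimates).** *For all $g\in\mathcal H_k$, all duels $\omega$ and all $t,T\ge1$,*

$$g[\omega]^2\le\Big(2\|g\|^2+\frac1\lambda\sum_{s<t}g[\omega_s]^2\Big)\sigma_t(\omega)^2, \tag{6}$$

$$\sum_{t\le T}\sigma_t(\omega_t)^2\le2(\lambda+2)\gamma_T. \tag{7}$$

*Proof.* Let $w=(K_{t-1}+\lambda I)^{-1}v_t(\omega)$ and $h=\psi(\omega)-\sum_{s<t}w_s\psi(\omega_s)$. Expanding the square gives $\|h\|^2+\lambda|w|^2=\sigma_t(\omega)^2$. Inequality (6) is then Cauchy–Schwarz applied to

$$g[\omega]=\langle(g,-g),h\rangle+\sum_{s<t}w_s\,g[\omega_s].$$

For (7), let $z_t=\sigma_t(\omega_t)^2\le2$. Successive Schur complements give $\log\det(I+K_T/\lambda)=\sum_{t\le T}\log(1+z_t/\lambda)$. Each term is at least $z_t/(\lambda+z_t)\ge z_t/(\lambda+2)$. □

## 5 Optimizing submodular welfare functions

We now return to the players.

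**Algorithm 1: SDO-PBO [5].** In each round $t=1,2,\dots$:

1. Give player $i$ the utility $u_t^i(a)=\sup_{f\in\mathcal B^t}\big(f(a)-f(0,a^{-i})\big)$.
2. Let the players' learning rules choose $a_t$.
3. Among the $N$ duels $\big(a_t,(0,a_t^{-i})\big)$, let $\omega_t$ be one with the largest $\sigma_t$.
4. Observe $y_t$ and form $\mathcal B^{t+1}$.

The regret of player $i$ is

$$R_i(T)=\sup_{x\in\mathcal A^i}\sum_{t\le T}\big(u_t^i(x,a_t^{-i})-u_t^i(a_t)\big).$$

**Theorem 5.1.** *Under Assumptions 1–3, run Algorithm 1 with any $\lambda>0$, any nondecreasing thresholds satisfying (4), and any learning rules. With probability at least $1-\delta$, for all $T\ge1$,*

$$\sum_{t\le T}S(a_t)\ \ge\ \alpha\Big(T\cdot\mathrm{OPT}-NE_T-\sum_{i=1}^NR_i(T)\Big),$$

*where*

$$E_T=\sqrt{8(\lambda+2)\Big(2B^2+\frac{b_T}{\kappa\lambda}\Big)T\gamma_T}.$$

*Proof outline.* Each round is handled in two steps.

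1. Submodularity bounds $\mathrm{OPT}-S(a_t)/\alpha$ by the total gain of the players from switching, each alone, to their part of $a_*$.
2. Measuring these gains with the optimistic utilities costs at most a multiple of $\sigma_t(\omega_t)$ per player.

The gains sum to at most the regrets, and (7) bounds the total cost. The full proof is the three-line chain in Appendix B.1. □

The thresholds of [5, Appendix C.1] are $b_t=\beta_1(1/T,\delta,t)$, where

$$\beta_1(\epsilon,\delta,t)=\sqrt{32tB^2\log\frac{\pi^2t^2\mathcal N_\epsilon}{6\delta}}+C_L\epsilon t.$$

Here $\mathcal N_\epsilon\ge1$ is the sup-norm covering number of $\mathcal B$, and $C_L>0$. The parameter $\beta_T$ of [5] has the form $c_B(2b_T+\beta_2)$, where $\beta_2\ge0$ and $c_B>0$ depends only on $B$.

**Corollary 5.1.1 (Theorem 6.2 of [5]).** *Use these thresholds, with $\lambda$ fixed or $\lambda=1+2/T$. With probability at least $1-\delta$,*

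$$\sum_{t\le T}S(a_t)\ \ge\ \alpha\,T\cdot\mathrm{OPT}-\mathcal O\big(N\sqrt{T\beta_T\gamma_T}\big)-\max\Big\{0,\sum_{i=1}^NR_i(T)\Big\}.$$

*The implied constant depends only on $B$ and, when it is fixed, on $\lambda$.*

*Proof.* The thresholds increase with $t$. They satisfy (4) because $(\pi^2t^2/(6\delta))^4\ge4t^2/\delta$. Since $B\le b_T\le\beta_T/(2c_B)$, we have $E_T=\mathcal O(\sqrt{T\beta_T\gamma_T})$. Finally, $0<\alpha\le1$. □

The smallest thresholds allowed by (4) remove the covering number from the bound as well.

**Corollary 5.1.2 (Any continuous kernel).** *Fix $\delta$ and take $b_t=b_t^\circ$. For fixed $\lambda$,*

$$E_T=\mathcal O\big(T^{3/4}(\log T)^{1/4}\sqrt{\gamma_T}\big).$$

*If instead $\lambda=b_T^\circ$ for the horizon $T$, then $E_T=o(T)$ for every kernel satisfying Assumption 2.*

The proof is in Appendix B.2. The second statement includes all Matérn kernels, whereas [5, Corollary 6.2.3] requires smoothness of order $N^2d^2$.

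## 6 Conclusion

The guarantee of SDO-PBO depends on a single random event: the norm of the gradient $M_t$ of the log-likelihood stays of order $\sqrt{t\log(t/\delta)}$. On that event, inequality (5) gives both properties required of the confidence sets. The rest of the proof is deterministic.

**Future work** Thresholds of order $\sqrt t$ are responsible for the factor $T^{3/4}$, here as in [5]. Narrower confidence sets give better rates for a single learner [8, 9], using heavier concentration tools. It would be useful to reach those rates by an equally elementary argument.

## A Additional remarks

### A.1 Comparison with previous proofs

The table lists the results that [5] imports and what replaces them here.

| Step | Imported by [5] | Here |
|---|---|---|
| The confidence sets contain $S$ | [6, Theorem 3.1]: concentration over a cover, with a discretization error | (5) and the tail bound for $M_t$ |
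| Their elements fit past duels | [6, Lemma 3.5]: a second estimate, with its own covering and discretization terms | (5) again, on the same event |
| Error on a new duel | [6, Theorem 3.6] | Cauchy–Schwarz, (6) |
| Sum of uncertainties | [10, Lemmas 3 and 4] | Schur complements, (7) |
| Curvature | A proposition of [3] | (3) |

The simplification lies in the first two rows. The last three are known arguments, written out briefly so that nothing is left to a citation.

The individual tools have earlier sources.

- Combining strong concavity with a bound on the gradient at the true parameter is a standard way to analyze the Bradley–Terry estimator in finite dimension [11, 12]. We apply it to the whole likelihood-ratio set, with adaptively chosen duels.
- The tail bound for $M_t$ is a variant of Pinelis' inequality, and the use of $\cosh$ is his [13]. A related reduction to collinear increments is [14, Lemma 6].
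- Lemma 4.2 belongs to the standard theory of kernel bandits [10, 15].
- Steps 1 and 2 of Appendix B.1 are the smoothness argument of [1, 2], with curvature as in [3]. Its combination with optimistic utilities comes from [4, 5].
- Corollary 5.1.2 uses a growing regularizer as in [16] and splits the Gram matrix as in [17].

Other analyses of preference feedback use self-normalized concentration in Hilbert space [8] or covering numbers [9]. Neither is needed here. The later work [18] also studies distributed welfare maximization from preferences. We have seen only its abstract, so we make no comparison with its proofs.

### A.2 Reading the original statement

**Misprints.** The phrase "with probability $\delta$" in [5] stands for probability at least $1-\delta$. We take the kernel on duels and the information gain from [6], which [5] adapts. The report prints the normalization $\frac1{2\lambda}\log\det(K+\lambda I)$. For its choice $\lambda=1+2/T$, the maximum of this quantity is at least $\gamma_T/3$, so Corollary 5.1.1 also holds with that normalization.

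The query rule of [5] maximizes a positive multiple of the uncertainty, with index $t+1$. We use the $t-1$ duels available at that moment. Including the candidate duel itself would replace $\sigma_t^2$ by $\lambda\sigma_t^2/(\lambda+\sigma_t^2)$, which has the same maximizers.

**Two necessary conditions.** Both examples below use $B=\max_{\mathcal A}|S|$ and $k(a,a')=S(a)S(a')/B^2$. Then $\mathcal B=\{\theta S:|\theta|\le1\}$, $\mathcal N_{1/T}=\mathcal O(T)$ and $\gamma_T=\mathcal O(\log T)$. The estimation error in [5] is therefore $o(T)$. On the event of Theorem 4.1, $u_t^i(a)=m^i(a)$ whenever $m^i(a)\ge0$.

Each player follows a script, and switches permanently to Hedge if its regret ever becomes positive. This is a no-regret rule. On the event above, every scripted action will be a best response, so nobody switches.

*Monotonicity.* Take two players with actions $\{0,1\}$ and

$$S(x,y)=11x-10x^2+10y-10xy.$$

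All second derivatives are nonpositive, so $S$ is DR-submodular. We have $S(1,0)=S(1,1)=1$ and $\mathrm{OPT}=S(0,1)=10$. Also $d_{\min}=-49/11$, so $\alpha=11/71$. Always playing $(1,0)$ gives zero regret and total welfare $T$. The printed bound would require $110T/71-o(T)$.

*The sign of the regret.* Take three players with actions $\{0,e_1,e_2,e_3\}\subset\mathbb R^3$ and

$$S(a)=\frac87\sum_{r=1}^3\Big(1-8^{-\sum_ia_r^i}\Big).$$

Assumption 3 holds, so $\alpha\ge1/2$. A free resource is worth $1$ to a player, and a resource used by one other player is worth $1/8$. Thus $\mathrm{OPT}=3$.

Let player $i$ use resource $i+t$ modulo 3, and let $3$ divide $T$. Each player earns $T$, while a fixed resource would earn $5T/12$. Hence $\sum_iR_i(T)=-7T/4$. The total welfare is $3T$, but the printed bound with signed regrets would require at least $13T/4-o(T)$. Theorem 5.1, where the regrets have coefficient $\alpha$, holds for either sign.

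## B Additional proofs

### B.1 Proof of Theorem 5.1

Work on the event of Theorem 4.1, and fix $T$. Let $\rho=\sqrt{8B^2+4b_T/(\kappa\lambda)}$. Applying (6) to $g=f-S$, whose norm is at most $2B$, gives

$$f[\omega]\le S[\omega]+\rho\,\sigma_t(\omega)\qquad\text{for all }t\le T,\ f\in\mathcal B^t,\ \omega\in\mathcal A^2. \tag{8}$$

Fix $t\le T$ and write $a=a_t$. Then

$$\begin{aligned}
\mathrm{OPT}-(2-d_{\min})S(a)
&\overset{1}{\le}\big(S(a+a_*)-S(a)\big)-S(a)\\
&\overset{2}{\le}\sum_{i=1}^N m^i(a_*^i,a^{-i})-\sum_{i=1}^Nm^i(a)\\
&\overset{3}{\le}\sum_{i=1}^N\big(u_t^i(a_*^i,a^{-i})-u_t^i(a)\big)+N\rho\,\sigma_t(\omega_t).
\end{aligned}$$

The three inequalities hold for the following reasons.

1. By both sides of (3), together with $d_{\min}\ge0$ and $S(0)=0$,
$$S(a+a_*)-S(a_*)\ge\langle\nabla S(q),a\rangle\ge d_{\min}\langle\nabla S(0),a\rangle\ge d_{\min}S(a).$$

2. Move from $a$ to $a+a_*$ one player at a time. The block $a_*^i$ is added at a point above $(0,a^{-i})$, so by (2) it gains at most $m^i(a_*^i,a^{-i})$. Now move from $0$ to $a$ in the same way. The block $a^i$ is added at a point below $(0,a^{-i})$, so it gains at least $m^i(a)$.

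3. Since $S\in\mathcal B^t$, we have $m^i\le u_t^i$ on $\mathcal A$. Applying (8) to the duel $(a,(0,a^{-i}))$, whose uncertainty is at most that of $\omega_t$, gives $u_t^i(a)\le m^i(a)+\rho\,\sigma_t(\omega_t)$.

Sum over $t\le T$. The utility differences of player $i$ add up to at most $R_i(T)$. By Cauchy–Schwarz and (7),

$$\rho\sum_{t\le T}\sigma_t(\omega_t)\le\rho\sqrt{2(\lambda+2)T\gamma_T}=E_T.$$

Therefore

$$T\cdot\mathrm{OPT}-\alpha^{-1}\sum_{t\le T}S(a_t)\le\sum_{i=1}^NR_i(T)+NE_T,$$

which is the claim. □

### B.2 Proof of Corollary 5.1.2

The first statement follows by substituting $b_T^\circ$ into $E_T$.

For the second, $\lambda=b_T^\circ$ satisfies $\lambda\to\infty$ and $\lambda/T\to0$, and $E_T^2=\mathcal O(T\lambda\gamma_T)$. It suffices to show that $\lambda\gamma_T=o(T)$.

Fix $\varepsilon>0$. Since $k$ is continuous, $\psi(\mathcal A^2)$ is compact. It therefore lies within distance $\varepsilon$ of a subspace of some finite dimension $n$. Projecting onto this subspace and its orthogonal complement splits any Gram matrix as $K_T=K'+K''$. Both parts are positive semidefinite, with

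$$\operatorname{rank}K'\le n,\qquad\operatorname{tr}K'\le2T,\qquad\operatorname{tr}K''\le\varepsilon^2T.$$

By concavity of $\log\det$ and $(I+K'/\lambda)^{-1}\preceq I$,

$$\log\det(I+K_T/\lambda)\le\log\det(I+K'/\lambda)+\frac{\operatorname{tr}K''}{\lambda}\le n\log\Big(1+\frac{2T}\lambda\Big)+\frac{\varepsilon^2T}\lambda.$$

Multiplying by $\lambda/(2T)$ gives $\limsup_{T\to\infty}\lambda\gamma_T/T\le\varepsilon^2/2$. Since $\varepsilon$ was arbitrary, $\lambda\gamma_T=o(T)$. □
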